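\documentclass[12pt, a4paper]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rX}{\mathrm{X}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\IQ}{I_{\mathrm{Quad}}}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\sinc}{sinc}

\title{\bf A short proof of the bias bound for quadratic spectral estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proposition~1 of \citet{astfalck2024bias} states that a quadratic spectral estimator with effective sample size $\zeta$ has bias $\mathcal{O}(\log \zeta/\zeta)$. With no condition on the estimator this is false, as a moving average of order one shows. This article proves the bound for exactly those estimators for which it is true. The proof sums the estimator's matrix along its diagonals and applies the triangle inequality. It needs no eigendecomposition, no lemma on the size of tapers and no approximation theorem. The resulting condition on the matrix is shown to be necessary, and is then verified from first principles for the standard periodogram, Welch, lag-window and multitaper estimators. For these the conclusion is stronger than the one first stated: the bias is $\mathcal{O}(1/\zeta)$, uniformly over all frequencies.
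\end{abstract}

\section{Quadratic Spectral Estimators}

Let $\{\rX_t\}$ be a real stationary process on the integers with mean zero. Write $\gamma(\tau) = \E[\rX_t \rX_{t+\tau}]$ for its auto-covariance sequence and
\begin{equation*}
  f(\omega) = \sum_{\tau=-\infty}^{\infty} \gamma(\tau) \e^{-i\omega\tau}, \qquad \omega \in [-\pi,\pi],
\end{equation*}
for its power spectral density. We work in the setting of \citet{astfalck2024bias}, and all references to that paper are to the preprint of October 2024.

\begin{assumption} \label{ass:process}
The process has the form $\rX_t = \sum_{j} \theta_j \epsilon_{t-j}$, where the $\epsilon_t$ are independent and identically distributed with mean zero, unit variance and finite fourth moment, and $\sum_\tau (1+|\tau|)|\gamma(\tau)| < \infty$.
\end{assumption}

\begin{definition}
Let $\rQ$ be a real symmetric $n \times n$ matrix of unit trace. The associated quadratic spectral estimator is
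\begin{equation} \label{eqn:quadratic}
  \IQ(\omega) = \sum_{s=0}^{n-1}\sum_{t=0}^{n-1} \rQ_{s,t} \rX_s \rX_t \e^{-i\omega(s-t)}.
\end{equation}
\end{definition}

The matrix need not be positive semi-definite. By a taper we mean a real vector $h = (h_0,\dots,h_{n-1})$ with $\sum_t h_t^2 = 1$. Tapers and matrices are extended by zero outside their index ranges. The estimators in common use take one of two forms; see \citet{percival1993spectral} for background.

\begin{example}[Periodogram, Welch and multitaper] \label{exa:average}
An average of tapered periodograms has $\rQ_{s,t} = \sum_{k=0}^{K-1} d_k h_{k,s} h_{k,t}$, with tapers $h_k$ and weights $d_k \geq 0$ that sum to one. A single taper gives the periodogram, translates of one taper give Welch's estimator, and orthogonal tapers give a multitaper estimator.
\end{example}

\begin{example}[Lag-window] \label{exa:lag}
A taper $h$ and an even lag-sequence $\{w_\tau\}$ with $w_0 = 1$ give $\rQ_{s,t} = w_{s-t} h_s h_t$.
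\end{example}

\section{Statistical Properties}

In terms of the eigenvalues $d_k$ and orthonormal eigenvectors $h_k$ of $\rQ$, Equation~(9) of \citet{astfalck2024bias} gives the bandwidth of the estimator as $\sum_{j,k,t} d_j d_k h_{j,t}^2 h_{k,t}^2 / \sum_k d_k^2$. They introduce the effective sample size $\zeta$ through the correlation of the estimator under white noise, and then identify it with the reciprocal of this bandwidth in their proof and examples. We take the reciprocal as the definition. As $\sum_k d_k h_{k,t}^2 = \rQ_{t,t}$ and $\sum_k d_k^2 = \sum_{s,t}\rQ_{s,t}^2$, it can be read directly from the matrix:
\begin{equation} \label{eqn:zeta}
  \zeta = \frac{\sum_{s,t} \rQ_{s,t}^2}{\sum_t \rQ_{t,t}^2}.
\end{equation}
Their Proposition~1 states that, under Assumption~\ref{ass:process} and for $\omega \neq 0, \pm\pi$,
\begin{equation} \label{eqn:claim}
  \bias[\IQ(\omega)] = \E[\IQ(\omega)] - f(\omega) = \mathcal{O}\left(\frac{\log \zeta}{\zeta}\right).
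\end{equation}
Orders refer to a sequence of estimators indexed by $n$, with $\zeta > 1$. Their argument diagonalises $\rQ$, bounds each eigenvector by a multiple of $\zeta^{-1/2}$ through Lemma~1 of \citet{astfalck2024welch}, and appeals to \citet{fejer1910}. However, \eqref{eqn:claim} cannot hold for all $\rQ$.

\begin{example}[A counterexample] \label{exa:counter}
Take $n = 2L$ and the periodogram whose taper equals $L^{-1/2}$ at even $t$ and zero at odd $t$, so that $\zeta = L$. Let $\rX_t = \epsilon_t + \epsilon_{t-1}$, for which $f(\omega) = 2 + 2\cos\omega$. The retained observations are uncorrelated with variance $2$. Hence $\E[\IQ(\omega)] = 2$, and the bias is $-2\cos\omega$ however large $\zeta$ becomes. Defining $\zeta$ by correlations does not help, since under white noise this estimator is a raw length-$L$ periodogram evaluated at $2\omega$.
\end{example}

This taper has $\zeta$ non-zero elements, each equal to $\zeta^{-1/2}$, so the size of the tapers does not control the bias. The quantities that do control it are the diagonal sums of $\rQ$. Define
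\begin{equation} \label{eqn:beta}
  q(\tau) = \sum_t \rQ_{t+\tau,t}, \qquad \beta = \sup_{\tau \geq 1} \frac{|1 - q(\tau)|}{\tau}.
\end{equation}
The sequence $q$ is even, $q(0) = 1$, and $q(\tau) = 0$ for $|\tau| \geq n$. Thus $\beta$ is the largest of $n$ numbers computed from $\rQ$ alone.

\begin{proposition} \label{prop:bias}
Under Assumption~\ref{ass:process}, every quadratic spectral estimator satisfies, for all $n$ and all $\omega \in [-\pi,\pi]$,
\begin{equation} \label{eqn:bound}
  \left|\bias[\IQ(\omega)]\right| \leq \beta \sum_{\tau=-\infty}^{\infty} |\tau| |\gamma(\tau)|.
\end{equation}
In particular, \eqref{eqn:claim} holds if $\beta = \mathcal{O}(\log\zeta/\zeta)$, and the bias is $\mathcal{O}(1/\zeta)$ if $\beta\zeta$ is bounded.
\end{proposition}

\begin{proof}
Take expectations in \eqref{eqn:quadratic} and collect the terms with $s - t = \tau$, giving
\begin{equation} \label{eqn:identity}
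  \bias[\IQ(\omega)] = \sum_{\tau=-\infty}^{\infty} \{q(\tau) - 1\} \gamma(\tau) \e^{-i\omega\tau}.
\end{equation}
Now use $|q(\tau) - 1| \leq \beta|\tau|$ in each term.
\end{proof}

The proof uses only stationarity and the summability in Assumption~\ref{ass:process}. The next result is not needed for the bound. Its purpose is to show that the condition on $\beta$ excludes no estimator for which the original statement is true.

\begin{proposition} \label{prop:converse}
Suppose that a sequence of quadratic spectral estimators satisfies \eqref{eqn:claim} at $\omega = 2\pi/3$ for every process obeying Assumption~\ref{ass:process}, with a constant that may depend on the process. Then $\beta = \mathcal{O}(\log\zeta/\zeta)$.
\end{proposition}

\begin{proof}
Given a real sequence $a = (a_1, a_2, \dots) \in \ell^1$, set $\gamma(\pm\tau) = a_\tau/\tau$ for $\tau \geq 1$ and $\gamma(0) = 1 + 2\sum_\tau |a_\tau|$. Then $f$ is even, continuous and at least $1$. Taking the $\theta_j$ to be the Fourier coefficients of $f^{1/2}$, with Gaussian $\epsilon_t$, gives a process that has this auto-covariance and obeys Assumption~\ref{ass:process}. With $r_n = \log\zeta/\zeta$, \eqref{eqn:identity} becomes
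\begin{equation*}
  \frac{\bias[\IQ(2\pi/3)]}{r_n} = \sum_{\tau \geq 1} 2\cos\left(\frac{2\pi\tau}{3}\right) \frac{q(\tau) - 1}{\tau r_n} \, a_\tau .
\end{equation*}
As $|2\cos(2\pi\tau/3)| \in \{1,2\}$, this is a linear functional on $\ell^1$ with norm between $\beta/r_n$ and $2\beta/r_n$. By hypothesis it is bounded in $n$ for each $a$, so the norms are bounded by the uniform boundedness principle.
\end{proof}

\begin{remark}
Identity \eqref{eqn:identity} and its term-by-term use are classical. They go back at least to \citet{grenander1957} and, for lag-windows, \citet{parzen1957}. The closest recent work is \citet{lamperski2023}, whose Equation~(8) is \eqref{eqn:identity} and who derives finite-sample bias bounds from it for general $\rQ$. What we add is the counterexample, the converse, and the comparison of $\beta$ with $\zeta$ in Section~\ref{sec:standard}.
\end{remark}

\begin{remark}
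One might instead repair the original argument by assuming that the spectral window $\bar{\mathcal{H}}(\omega) = \sum_\tau q(\tau)\e^{-i\omega\tau}$ decays like Fej\'er's kernel, that is, $(1-\cos\omega)|\bar{\mathcal{H}}(\omega)| \leq c/\zeta$. In that case, for $\tau \geq 1$,
\begin{equation*}
  |1 - q(\tau)| \leq \frac{c}{2\pi\zeta}\int_{-\pi}^{\pi} \frac{1-\cos\omega\tau}{1-\cos\omega} \, \rd\omega = \frac{c\tau}{\zeta},
\end{equation*}
because the integrand is $|\sum_{t=0}^{\tau-1}\e^{i\omega t}|^2$. Thus $\beta\zeta \leq c$, and Proposition~\ref{prop:bias} covers this case without the logarithm.
\end{remark}

\section{Bias of the standard quadratic spectral estimators} \label{sec:standard}

We now show that $\beta\zeta$ is bounded for the usual members of each family, so that their bias is $\mathcal{O}(1/\zeta)$ uniformly in $\omega$. Throughout, $\tau \geq 1$ unless it is an index of summation.

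\subsection{Periodogram and Welch estimators}

Write $q_h$ and $\beta_h$ for the quantities \eqref{eqn:beta} of the periodogram with taper $h$. By the Cauchy--Schwarz inequality $|q_h(\tau)| \leq 1$. Moreover $1 - q_h(\tau) = \sum_t h_t(h_t - h_{t+\tau})$, and splitting each difference into $\tau$ unit steps gives
\begin{equation} \label{eqn:taper}
  \beta_h \leq \Big(\max_t |h_t|\Big) \sum_{t=-\infty}^{\infty} |h_{t+1} - h_t|.
\end{equation}
This is the familiar estimate for tapers of bounded variation \citep[Chapter~4]{brillinger1975}. For the averages of Example~\ref{exa:average} we have $1 - q = \sum_k d_k(1 - q_{h_k})$, and so $\beta \leq \max_k \beta_{h_k}$. If each taper has at most $L$ non-zero elements then $\zeta \leq L$, since the Cauchy--Schwarz inequality gives
\begin{equation} \label{eqn:support}
  \sum_{s,t}\rQ_{s,t}^2 = \sum_{j,k} d_j d_k \Big(\sum_t h_{j,t}h_{k,t}\Big)^2 \leq L \sum_{j,k,t} d_j d_k h_{j,t}^2 h_{k,t}^2 = L\sum_t \rQ_{t,t}^2 .
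\end{equation}

\begin{example}[Parameterisation of Welch's estimator]
Let $h_t \propto g(t/L)$ for $0 \leq t < L$, where $g$ is a fixed function of bounded variation on $[0,1]$ with $\int g^2 > 0$. This includes the rectangular, Hann and Hamming tapers. As $L^{-1}\sum_t g(t/L)^2 \to \int g^2$, both factors in \eqref{eqn:taper} are $\mathcal{O}(L^{-1/2})$. Hence $\beta\zeta \leq L\beta_h = \mathcal{O}(1)$ for any number of segments and any overlap. One segment gives the periodogram.
\end{example}

\begin{example}[Parameterisation of Bartlett's estimator]
Disjoint rectangular segments of length $L$ give $q(\tau) = \max(1 - \tau/L, 0)$ and $\zeta = L$, so that $\beta\zeta = 1$. For the process of Example~\ref{exa:counter} the bias is exactly $-2\cos(\omega)/\zeta$. The order $1/\zeta$ is therefore attained, and \eqref{eqn:bound} is an equality at $\omega = 0$.
\end{example}

\subsection{Lag-window estimators}

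In Example~\ref{exa:lag}, suppose that for a constant $A$ and a width $1 \leq m \leq n$,
\begin{equation} \label{eqn:lag}
  \beta_h \leq \frac{A}{n}, \qquad |1 - w_\tau| \leq \frac{A\tau}{m}, \qquad \sum_{|\tau| < n} w_\tau^2 \leq Am.
\end{equation}
The first condition holds for the tapers above with $L = n$. Since $q(\tau) = w_\tau q_h(\tau)$,
\begin{equation*}
  |1 - q(\tau)| \leq |1 - w_\tau||q_h(\tau)| + |1 - q_h(\tau)| \leq 2A\tau/m.
\end{equation*}
Also $\sum_t h_t^2 h_{t+\tau}^2 \leq \sum_t h_t^4$, so \eqref{eqn:zeta} gives $\zeta \leq \sum_{|\tau|<n} w_\tau^2 \leq Am$. Therefore $\beta\zeta \leq 2A^2$, whether or not $\rQ$ is positive semi-definite.

\begin{example}[Parameterisation of a lag-sequence]
The conditions on $\{w_\tau\}$ in \eqref{eqn:lag} hold when $w_\tau = \kappa(\tau/m)$ for an even function with $|1 - \kappa(x)| \leq C|x|$ and $|\kappa(x)| \leq C/(1+|x|)$, since then $\sum_\tau w_\tau^2 \leq 3C^2m$. This covers the Bartlett, Parzen, Tukey and Daniell windows, and the flat-top windows of \citet{politis1995}.

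The modified Daniell smoother of half-width $1 \leq J < n/2$ has $w_\tau = \sum_{|j| \leq J} c_j\cos(2\pi j\tau/n)$, with symmetric weights $0 \leq c_j \leq 1/(2J)$ that sum to one. Here $|1 - w_\tau| \leq 2\pi J\tau/n$, and Parseval's identity gives $\sum_{|\tau|<n} w_\tau^2 \leq 2n\sum_j c_j^2 \leq n/J$. The conditions hold with $m = n/J$.
\end{example}

\subsection{Multitaper estimators}

Take $K$ orthogonal tapers with weights $d_k = 1/K$. Then $\sum_{s,t}\rQ_{s,t}^2 = 1/K$, while unit trace implies $\sum_t \rQ_{t,t}^2 \geq 1/n$. Thus $\zeta \leq n/K$, and it remains to bound $\beta$.

\begin{example}[Parameterisation of a sinusoidal multitaper]
The tapers of \citet{riedel1995} sample $\{2/(n+1)\}^{1/2}\sin\{(k+1)\pi x\}$ at $x = (t+1)/(n+1)$. The sine vanishes at both ends of $[0,1]$ and has total variation $2(k+1) \leq 2K$. By \eqref{eqn:taper}, $\beta \leq 4K/n$, and so $\beta\zeta \leq 4$.
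\end{example}

\begin{example}[Parameterisation of a Slepian multitaper]
Let $0 < W < 1/2$ and $\sinc(x) = \sin(\pi x)/(\pi x)$. The tapers of \citet{thomson1982} are the first $K \leq 2nW$ eigenvectors of the matrix $\rP_{s,t} = 2W\sinc\{2W(s-t)\}$, whose eigenvalues are $\lambda_0 \geq \dots \geq \lambda_{n-1} \geq 0$. Every $1 - q_{h_k}(\tau)$ is non-negative, so we may add in the unused eigenvectors:
\begin{align*}
  0 \leq K\lambda_{K-1}\{1 - q(\tau)\} &\leq \sum_{k=0}^{n-1}\lambda_k\{1 - q_{h_k}(\tau)\} = \sum_t (\rP_{t,t} - \rP_{t+\tau,t}) \\
  &= 2W\{n - \max(n-\tau,0)\sinc(2W\tau)\} \\
  &\leq 2W\tau(1 + \pi nW).
\end{align*}
The last step uses $0 \leq 1 - \sinc(x) \leq \pi|x|/2$. We check below that $\lambda_{K-1} \geq 4/\pi^2$. As $1 \leq 2nW$, it follows that
\begin{equation*}
  \beta \leq \frac{\pi^2}{4}\Big(1 + \frac{\pi}{2}\Big)\Big(\frac{2nW}{K}\Big)^2\frac{K}{n}, \qquad \beta\zeta \leq 7\Big(\frac{2nW}{K}\Big)^2 .
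\end{equation*}
This is bounded whenever $K$ is at least a fixed fraction of $2nW$, as in the customary choice $K \approx 2nW$.

For the eigenvalue bound we use a simple form of the argument of \citet{landau1965} and \citet{zhu2017}; the latter obtain the better constant $1/2$. Put $u_t = t - (n-1)/2$ and $\hat{x}(\nu) = \sum_t x_t\e^{-2\pi i\nu u_t}$ for $x \in \mathbb{C}^n$. Place $K$ adjacent intervals of length $1/n$, with midpoints $\nu_j$, inside $[-W,W]$. The mean of $\hat{x}$ over the $j$th interval is $\hat{y}(\nu_j)$, where $y_t = x_t\sinc(u_t/n)$. By the Cauchy--Schwarz inequality,
\begin{equation*}
  x^\rH \rP x = \int_{-W}^{W}|\hat{x}(\nu)|^2 \, \rd\nu \geq \frac{1}{n}\sum_{j=0}^{K-1}|\hat{y}(\nu_j)|^2 ,
\end{equation*}
where $x^\rH$ is the conjugate transpose. The $K$ vectors with elements $n^{-1/2}\e^{2\pi i\nu_j u_t}$ are orthonormal, so the right side equals $\|y\|^2$ when $y$ lies in their span. Since $\sinc(u_t/n) \geq 2/\pi$, the corresponding $x$ form a $K$-dimensional space on which $x^\rH\rP x \geq (4/\pi^2)\|x\|^2$. The min--max principle gives $\lambda_{K-1} \geq 4/\pi^2$.
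\end{example}

\begin{remark}
The eigenvalue-weighted sum over all $n$ Slepian tapers is due to \citet{thomson1982}, and is also used by \citet{abreu2017} and \citet{karnik2021}. The bias bounds in the last two papers carry an additive leakage term, of order $\log n/K$ in the former. No such term arises here, because we use the weighted sum only as an upper bound at each lag.
\end{remark}

\begin{remark}
\citet{astfalck2024bias} also discuss averaging multitaper estimates over segments of length $L$, with $K$ fixed. Averaging translates leaves $q$ unchanged, so the two examples above give $\beta = \mathcal{O}(1/L)$, with $LW$ fixed in the Slepian case. By \eqref{eqn:support}, $\zeta \leq L$. These combined estimators therefore have bias $\mathcal{O}(1/\zeta)$ as well.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Abreu \& Romero(2017)]{abreu2017}
\textsc{Abreu, L. D. \& Romero, J. L.} (2017). MSE estimates for multitaper spectral estimation and off-grid compressive sensing. arXiv:1703.08190.

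\bibitem[Astfalck et~al.(2024a)]{astfalck2024bias}
\textsc{Astfalck, L. C., Sykulski, A. M. \& Cripps, E. J.} (2024a). Bias correction of quadratic spectral estimators. arXiv:2410.12386. Later published in \emph{Biometrika} (2025), asaf033.

\bibitem[Astfalck et~al.(2024b)]{astfalck2024welch}
\textsc{Astfalck, L. C., Sykulski, A. M. \& Cripps, E. J.} (2024b). Debiasing Welch's method for spectral density estimation. \emph{Biometrika}, asae033.

\bibitem[Brillinger(1975)]{brillinger1975}
\textsc{Brillinger, D. R.} (1975). \emph{Time Series: Data Analysis and Theory}. Holt, Rinehart and Winston.

\bibitem[Fej\'er(1910)]{fejer1910}
\textsc{Fej\'er, L.} (1910). Lebesguesche Konstanten und divergente Fourierreihen. \emph{Journal f\"ur die Reine und Angewandte Mathematik} \textbf{138}, 22--53.

\bibitem[Grenander \& Rosenblatt(1957)]{grenander1957}
\textsc{Grenander, U. \& Rosenblatt, M.} (1957). \emph{Statistical Analysis of Stationary Time Series}. Wiley.

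\bibitem[Karnik et~al.(2021)]{karnik2021}
\textsc{Karnik, S., Romberg, J. \& Davenport, M. A.} (2021). Thomson's multitaper method revisited. arXiv:2103.11586.

\bibitem[Lamperski(2023)]{lamperski2023}
\textsc{Lamperski, A.} (2023). Non-asymptotic pointwise and worst-case bounds for classical spectrum estimators. arXiv:2303.11908.

\bibitem[Landau(1965)]{landau1965}
\textsc{Landau, H. J.} (1965). The eigenvalue behavior of certain convolution equations. \emph{Transactions of the American Mathematical Society} \textbf{115}, 242--256.

\bibitem[Parzen(1957)]{parzen1957}
\textsc{Parzen, E.} (1957). On consistent estimates of the spectrum of a stationary time series. \emph{Annals of Mathematical Statistics} \textbf{28}, 329--348.

\bibitem[Percival \& Walden(1993)]{percival1993spectral}
\textsc{Percival, D. B. \& Walden, A. T.} (1993). \emph{Spectral Analysis for Physical Applications}. Cambridge University Press.

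\bibitem[Politis \& Romano(1995)]{politis1995}
\textsc{Politis, D. N. \& Romano, J. P.} (1995). Bias-corrected nonparametric spectral estimation. \emph{Journal of Time Series Analysis} \textbf{16}, 67--103.

\bibitem[Riedel \& Sidorenko(1995)]{riedel1995}
\textsc{Riedel, K. S. \& Sidorenko, A.} (1995). Minimum bias multiple taper spectral estimation. \emph{IEEE Transactions on Signal Processing} \textbf{43}, 188--195.

\bibitem[Thomson(1982)]{thomson1982}
\textsc{Thomson, D. J.} (1982). Spectrum estimation and harmonic analysis. \emph{Proceedings of the IEEE} \textbf{70}, 1055--1096.

\bibitem[Zhu \& Wakin(2017)]{zhu2017}
\textsc{Zhu, Z. \& Wakin, M. B.} (2017). Approximating sampled sinusoids and multiband signals using multiband modulated DPSS dictionaries. \emph{Journal of Fourier Analysis and Applications} \textbf{23}. arXiv:1507.00029.

\end{thebibliography}

\end{document}
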